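# The Strategic Perceptron for Every Norm: Optimal Mistake Bounds

Claude

*Autonomous unpublished manuscript*

## Abstract

The *Strategic Perceptron* of Ahmadi, Beyhaghi, Blum and Naggita learns a large-margin linear classifier from agents who pay to alter their features. Its guarantees cover $\ell_2$ costs, and weighted $\ell_1$ costs when the target has nonnegative weights. We extend them to every norm, with no condition on the target beyond its margin, and determine the best possible mistake bound for deterministic learners that post halfspaces. Let $U$ be the radius of the data and $H\le U$ the radius of manipulation, both divided by the margin. For every known norm cost, $O(U^2(1+H))$ mistakes suffice in any dimension, and the ordinary $\ell_1$ cost forces this many. For every strictly convex norm, a Perceptron with one projection per mistake makes $O(U^2\log(2+H))$ mistakes, and a weighted $\ell_2$ cost forces this many. The upper bounds extend to costs of unknown scale and to separators with a bias term.

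## 1 Introduction

An applicant who knows a decision rule can change their application in order to pass it. *Strategic classification* [4, 9] asks how to learn an accurate rule from such data. In the online version, the learner posts a classifier, an agent responds to it, and the learner sees only the response and the true label. Ahmadi et al. [1] showed that the classical Perceptron can then err forever on separable data. They repaired it by raising the acceptance threshold and by pushing wrongly accepted agents back along their direction of manipulation before updating.

The learner does not know how far an agent moved, so it may push too far. This is harmless if the direction of manipulation has nonnegative dot product with the target $w^*$. For $\ell_2$ costs, the Perceptron's own invariant gives this property. For weighted $\ell_1$ costs, [1] obtains it by assuming $w^*\ge0$. In general it fails, and a corrected point can land on the wrong side of the target.

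We study the problem for an arbitrary norm and an arbitrary target. Let $R$ bound the Euclidean length of the true points, and let $\alpha\le R$ be the largest Euclidean distance an agent will move. Let $B\ge|w^*|$, so that the margin is at least $1/B$. Put
$$U=RB,\qquad H=\alpha B.$$

**Our Techniques and Results.** For strictly convex costs, we project a Perceptron sum onto the set of affordable moves and use the residual as the weight vector. Agents then move along the projection. With geometrically growing step sizes, the projection never points far against the target, and its dot product with the target grows exponentially.

For other norms, agents may move along a vertex of the affordable set instead. A mistake then tells us only that one of two linear constraints holds, and the set of consistent targets is not convex. We keep a distribution on this set and play, up to a small perturbation, the mean of a part of it. That part has mass $\Omega(1/(1+H))$ and agrees with the direction its own mean induces. Progress is measured by relative entropy after Gaussian smoothing at all scales.

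Our contributions are the following.

- For every norm, we give a deterministic algorithm with $O(U^2(1+H))$ mistakes (Theorem 2). It is information-theoretic, and we claim no bound on its running time.
- For every strictly convex norm, we give a Perceptron-style algorithm with $O(U^2\log(2+H))$ mistakes (Theorem 1). The constant does not depend on the norm or its curvature.
- Both bounds are optimal for deterministic learners that post halfspaces, for all $0<H\le U$ with $U\geq 1$ (Theorem 3). In particular, at $\alpha=R$ the worst-case bound for the $\ell_1$ cost is $\Theta(U^3)$, although the cost is known exactly.
- The upper bounds extend to an unknown cost scale (Theorem 4) and to a bias term (Corollary 1). For $\ell_2$ costs, the first extension removes the logarithm from the $O(U^2\log U)$ bound of [1].

**Related Work.** Ahmadi et al. [1] prove the bound $(R+\alpha)^2|w^*|^2$ for $\ell_2$ costs, and $(1+(d+1)(R+\alpha)^2)|w^*|^2$ for weighted $\ell_1$ costs in $\mathbb R^d$ when $w^*\ge0$. The model, the raised threshold and the surrogate points used here are theirs.

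The closest later work is by Shen, Ho-Nguyen, Giang-Tran and Kılınç-Karzan [11]. They define surrogates for general norms and isolate the condition under which these remain separable. Their Perceptron bounds need an additional hypothesis: a Euclidean cost, a nonnegative target, or a margin exceeding the manipulation radius. Under such hypotheses their bounds can be smaller than our general ones. Their maximum-margin algorithm also chooses classifiers whose manipulation direction agrees with the target. It handles strictly convex norms, with a finite bound governed by a contraction factor that depends on the norm. To our knowledge, no earlier deterministic bound covers all norms and targets, and no earlier lower bound for a known norm cost exceeds the classical $\Omega(U^2)$.

Dong et al. [7] and Chen et al. [5] bound Stackelberg regret under other models of agent behavior. Ahmadi, Blum and Yang [2] give a randomized hinge-loss bound, which grows with the square root of the horizon even on separable data. Balcan and Beyhaghi [3] treat label noise, label queries and unknown cost scale for $\ell_2$ costs under distributional assumptions.

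Algorithm 1 has the quasi-additive form of Grove et al. [8], and Lemma 2 is the distance recursion familiar from Blackwell approachability. The potential in Algorithm 2 sums, over scales, the smoothed relative entropy used by Lugosi and Neu [10]. Controlling a distribution over hypotheses at many scales at once is an idea we take from Daskalakis and Golowich [6].

**Organization of the Paper.** Section 2 gives the model and shows why the surrogate update fails beyond $\ell_2$. Sections 3 and 4 treat strictly convex and arbitrary norms. Section 5 proves the lower bounds. Sections 6 and 7 handle unknown costs and a bias term, and Section 8 lists open problems.

## 2 Model and Preliminaries

Section 2.1 fixes the model, Section 2.2 describes what a mistake reveals, and Section 2.3 gives an example on which the usual update stalls.

### 2.1 Model

We write $|\cdot|$ for the Euclidean norm, $a_+=\max(a,0)$ and $a_-=\max(-a,0)$. Each agent has true features $z\in\mathbb R^d$ with $|z|\le R$ and a label $y\in\{\pm1\}$. There is a target $w^*$ with $|w^*|\le B$ such that $y\,w^*\cdot z\ge1$ for every agent. We assume $U=RB\ge1$.

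The affordable moves form a compact convex set $K=-K$. Moving from $z$ to $x$ costs $\min\{c\ge0:x-z\in cK\}$, or $\infty$ if no such $c$ exists. This includes every norm, and it allows immutable features. Put
$$\alpha=\max_{v\in K}|v|,\qquad h(w)=\max_{v\in K}w\cdot v,\qquad D=R+\alpha.$$
As in [1], we assume $\alpha\le R$. We call the cost *strictly convex* if the maximizer defining $h(w)$ is unique whenever $h(w)>0$. All weighted $\ell_p$ costs with $1<p<\infty$ are strictly convex.

In each round the learner posts a halfspace $\{x:w\cdot x\ge\tau\}$ of accepted points, where $w=0$ is allowed. An adversary then picks an agent. If an accepted point can be reached at cost at most $1$, the agent reports a cheapest one, with ties broken arbitrarily. Otherwise it reports $z$. The learner observes the report $x$ and the label $y$. Accepting a negative agent or rejecting a positive one is a mistake.

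**Observation 1 (best responses).** An agent is accepted exactly when $w\cdot z\ge\tau-h(w)$. Rejected agents do not move, and nobody moves if $h(w)=0$. An agent who moves reports $z+\beta v$, where $v\in K$ satisfies $w\cdot v=h(w)$ and $\beta=(\tau-w\cdot z)/h(w)\in(0,1]$.

Indeed, a move of cost $\beta$ raises the score by at most $\beta h(w)$, with equality only along such a $v$.

**Generalizations.** Until Section 6, the learner knows $K$, $R$ and $B$. That section removes knowledge of $B$ and of the scale of $K$. Section 7 adds a bias term.

### 2.2 Surrogates and the Strategic Perceptron

**Definition 1 (admissible pair, surrogate).** A pair $(w,v)$ with $v\in K$ is *admissible* if either $h(w)=0$ or $v$ is the unique maximizer of $w\cdot v$ over $K$. In both cases $w\cdot v=h(w)$. To *play* the pair is to post $\{x:w\cdot x\ge h(w)\}$. After a mistake, the signed *surrogate* is
$$g=\begin{cases}x,&y=+1,\\ v-x,&y=-1.\end{cases}$$

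**Lemma 1.** After a mistake by an admissible pair,
$$|g|\le D,\qquad w\cdot g\le0,\qquad w^*\cdot g\ge1-(w^*\cdot v)_-.\tag{1}$$

*Proof.* For a rejected positive agent, $g=z$ and $w\cdot z<0$. For an accepted negative agent, $x=z+\beta v$ with $\beta\in[0,1]$. Thus $g=(1-\beta)v-z$, which gives the first and third claims. Acceptance gives $w\cdot g=h(w)-w\cdot x\le0$. ∎

The analyses of our algorithms use nothing about $g$ except (1).

The Strategic Perceptron for $\ell_2$ costs [1] is essentially the update $w\leftarrow w+g$, with $v=\alpha w/|w|$ and with $v=0$ at $w=0$. By induction from (1), after $m$ mistakes $w^*\cdot w\ge m$ and hence $w^*\cdot v\ge0$. Also $|w|^2\le mD^2$. Therefore $m\le D^2B^2$.

### 2.3 Failure of the Surrogate Update Beyond $\ell_2$ Costs

**Example 1.** Take the cost $\|x-z\|_1$ in the plane, the target $w^*=(2,-1)$, and the update $w\leftarrow w+g$ from $w=v=0$. The negative agent $(-2,-3)$ causes an update to $w=(2,3)$, for which $v=(0,1)$ and $h(w)=3$. Next, the negative agent $(0,1)$ is accepted without moving. Its surrogate is $g=0$, so repeating this agent causes infinitely many mistakes.

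## 3 Known Strictly Convex Costs

By Lemma 1, it is enough to keep $w^*\cdot v\ge-1/4$. We do this by splitting the Perceptron sum into a manipulation direction and a weight vector.

**Overview of Algorithm 1.** The algorithm keeps a weighted sum $\theta$ of surrogates. The point of $K$ closest to $\theta$ is $v$, and $w=\theta-v$. The sum gains correlation with $w^*$ faster than the residual $w$ can grow, so the gain must appear in $v$. Early steps are small because $v$ is not yet reliable.

> **Algorithm 1: Strategic Perceptron for strictly convex costs**
>
> Set $\varepsilon=1/(8D^2B^2)$ and $\theta_0=v_0=w_0=0$. For $m=1,2,\dots$:
> 1. Play $(w_{m-1},v_{m-1})$ until a mistake occurs, and let $g_m$ be the surrogate.
> 2. Set $\theta_m=\theta_{m-1}+\eta_mg_m$, where $\eta_m=\varepsilon(1+\varepsilon)^{m-1}$.
> 3. Let $v_m$ be the Euclidean projection of $\theta_m$ onto $K$, and set $w_m=\theta_m-v_m$.

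The projection satisfies $w_m\cdot(v'-v_m)\le0$ for all $v'\in K$. By strict convexity, every pair played is admissible.

**Lemma 2.** $|w_m|\le(1+\varepsilon)^m/(4B)$.

*Proof.* Since $v_{m-1}\in K$, (1) gives
$$|w_m|^2\le|\theta_m-v_{m-1}|^2=|w_{m-1}+\eta_mg_m|^2\le|w_{m-1}|^2+\eta_m^2D^2.$$
Summing the geometric series,
$$|w_m|^2\le\frac{D^2\varepsilon^2(1+\varepsilon)^{2m}}{(1+\varepsilon)^2-1}\le\frac{D^2\varepsilon}{2}(1+\varepsilon)^{2m}=\frac{(1+\varepsilon)^{2m}}{16B^2}.\qquad∎$$

**Lemma 3.** $w^*\cdot v_m\ge\frac12(1+\varepsilon)^m-\frac34$.

*Proof.* The claim holds for $m=0$. Suppose it holds for all smaller indices. Then $w^*\cdot v_{i-1}\ge-1/4$ for $i\le m$, and (1) gives $w^*\cdot g_i\ge3/4$. Since $\sum_{i\le m}\eta_i=(1+\varepsilon)^m-1$, Lemma 2 yields
$$w^*\cdot v_m=w^*\cdot\theta_m-w^*\cdot w_m\ge\tfrac34\big((1+\varepsilon)^m-1\big)-\tfrac14(1+\varepsilon)^m.\qquad∎$$

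**Theorem 1.** For every strictly convex cost, Algorithm 1 makes at most
$$\big(1+8(R+\alpha)^2B^2\big)\ln(2+2\alpha B)=O\big(U^2\log(2+H)\big)$$
mistakes.

*Proof.* After $M$ mistakes we have $w^*\cdot v_M\le H$, so $(1+\varepsilon)^M\le2H+3/2$ by Lemma 3. Now use $\ln(1+\varepsilon)\ge\varepsilon/(1+\varepsilon)$. ∎

Strict convexity was used only to make agents move along $v_m$. If indifferent agents follow the learner's recommendation, Theorem 1 holds for every norm. Theorem 3(a) shows that it fails for $\ell_1$ when they move along one coordinate.

## 4 Known Arbitrary Norm Costs

We now allow any $K$ and any tie-breaking. Rescale the features so that $D=1$. This replaces $B$ by $DB$ and leaves $H$ unchanged. All vectors $g$ and $v$ now have length at most $1$. Put $L=\max(H,2500)$. The letter $c$ denotes positive absolute constants.

A mistake with direction $v$ and surrogate $g$ defines the *violation*
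$$F(u)=1-u\cdot g-(u\cdot v)_-\qquad(u\in\mathbb R^d).$$
By (1), $F(w^*)\le0$.

**Definition 2 (potential).** Let $N_\sigma$ be the Gaussian law $N(0,\sigma^2I)$, and let $\omega(\sigma)=\min(\sigma^{3/2},\sigma^{5/2})$. For a probability measure $\mu$ on the ball of radius $B$, put
$$\Psi(\mu)=\sum_{\sigma\in\{2^j:\,j\in\mathbb Z\}}\omega(\sigma)\,\mathrm{KL}(\mu*N_\sigma\,\|\,N_\sigma).$$

Convexity of relative entropy gives $\mathrm{KL}(\mu*N_\sigma\|N_\sigma)\le B^2/(2\sigma^2)$. Hence
$$0\le\Psi(\mu)\le\frac{B^2}{2}\sum_{j\in\mathbb Z}2^{-|j|/2}\le3B^2.\tag{2}$$
Each summand is nonnegative, convex and weakly lower semicontinuous in $\mu$. So $\Psi$ attains a minimum over the probability measures on any nonempty compact subset of the ball.

**Overview of Algorithm 2.** The algorithm keeps the compact set $V$ of vectors that have had no positive violation. This set always contains $w^*$. It picks a distribution of least potential on $V$. It then chooses a classifier for which any mistake produces a large average violation on a substantial part of that distribution.

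> **Algorithm 2: Strategic learner for arbitrary norm costs**
>
> Set $V=\{u:|u|\le B\}$. Repeat:
> 1. Let $\mu$ minimize $\Psi$ among probability measures on $V$.
> 2. Play the pair $(w,v)$ that Lemma 4 gives for $\mu$, until a mistake occurs.
> 3. With $F$ the resulting violation, set $V\leftarrow V\cap\{F\le0\}$.

**Lemma 4.** Let $u$ have law $\mu$, a probability measure on the ball of radius $B$. There are an admissible pair $(w,v)$ and a set $S$ of mass $\delta=\mu(S)\ge1/(16L)$ with the following properties.

- (i) For every $g$ with $|g|\le1$ and $w\cdot g\le0$, we have $\mathbb E[F(u)\mid S]\ge1/2$.
- (ii) If $\delta<L^{-3/4}/16$, then for some $t>\sqrt L$ we have $S=\{u:u\cdot v>t\}$ and $\mu(u\cdot v\ge t/5)\le10\delta$.

*Proof.* First suppose $\mathbb E(u\cdot v)_+\le1/4$ for all $v\in K$. Since $K=-K$, also $\mathbb E(u\cdot v)_-\le1/4$ for all $v\in K$. The convex function $h$ is differentiable almost everywhere, and its maximizer is unique at such points. Choose such a point $w$ within distance $1/4$ of $\mathbb Eu$, let $v$ be its maximizer, and take $S=\mathbb R^d$. Then $\mathbb EF\ge1-\frac14-\frac14$, and (ii) is vacuous.

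Otherwise, let $(v,t)$ maximize
$$G(v,t)=\mathbb E(u\cdot v-t)_++\frac18\sqrt{t/L}+\frac{|v|^2}{64L}$$
over $K\times[0,L]$. The maximum exceeds $1/4$. At $t=L$ the first term vanishes and $G<1/4$, so $t<L$. The first term is $1$-Lipschitz in $t$ and the square root has infinite slope at zero, so $t>0$.

Put $S=\{u:u\cdot v>t\}$. The right derivative of $G$ in $t$ is nonpositive, which says that
$$\delta\ge\frac1{16\sqrt{tL}}\ge\frac1{16L}.$$
In particular, $\delta<L^{-3/4}/16$ forces $t>\sqrt L$. The inequality $G(v,t)\ge G(v,0)$ gives $\mathbb E\min((u\cdot v)_+,t)\le\frac18\sqrt{t/L}$. By Markov's inequality,
$$\mu(u\cdot v\ge t/5)\le\frac5{8\sqrt{tL}}\le10\delta.$$
This proves (ii).

Define $w=\mathbb E[u\mid S]+v/(32L\delta)$. For $v'\in K$ we have $(u\cdot v'-t)_+\ge(u\cdot v'-t)\mathbf 1_S$, with equality when $v'=v$. Therefore
$$0\ge G(v',t)-G(v,t)\ge\delta\,w\cdot(v'-v)+\frac{|v'-v|^2}{64L}.$$
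So $v$ is the unique maximizer for $w$, and the pair is admissible. Finally, $(u\cdot v)_-=0$ on $S$, so
$$\mathbb E[F\mid S]=1-w\cdot g+\frac{v\cdot g}{32L\delta}\ge\frac12.\qquad∎$$

In the next two lemmas, $\mu$ and $\mu'$ are the algorithm's distributions before and after a mistake. For a power of two $\sigma$, let $P=\mu*N_\sigma$ and $Q=\mu'*N_\sigma$, with densities $p$ and $q$. Put $\Delta_\sigma=\int(\sqrt p-\sqrt q)^2$. Since $p\le2q+2(\sqrt p-\sqrt q)^2$, and likewise with $p$ and $q$ exchanged, every event $A$ satisfies
$$P(A)\le2Q(A)+2\Delta_\sigma,\qquad Q(A)\le2P(A)+2\Delta_\sigma.\tag{3}$$

**Lemma 5.** For every power of two $\sigma$, $\ \Psi(\mu')-\Psi(\mu)\ge\omega(\sigma)\Delta_\sigma/2$.

*Proof.* The measure $\bar\mu=(\mu+\mu')/2$ is supported on the old set $V$, so $\Psi(\bar\mu)\ge\Psi(\mu)$. Hence
$$\Psi(\mu')-\Psi(\mu)\ge\Psi(\mu')+\Psi(\mu)-2\Psi(\bar\mu).$$
Scale $\sigma$ contributes $\omega(\sigma)[\mathrm{KL}(P\|\bar P)+\mathrm{KL}(Q\|\bar P)]\ge0$ to the right side, where $\bar P=(P+Q)/2$. Relative entropy is at least the squared $L^2$ distance between the square roots of the densities. By the triangle inequality, the bracket is therefore at least $\Delta_\sigma/2$. ∎

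Smoothing moves a little mass from consistent vectors to violating ones. Making this mass smaller than $\delta$ by reducing the noise would lose a power of $\log L$. Part (ii) of Lemma 4 lets us avoid the loss in the one case where we cannot afford it.

**Lemma 6.** $\Psi(\mu')-\Psi(\mu)\ge c/L$.

*Proof.* There is an $s\ge1/4$ such that
$$\mu(S\cap\{F\ge s\})\ge\rho:=\delta s^{-5/4}/32.$$
Otherwise $\mathbb E[F\mid S]\le\frac14+\frac1{32}\int_{1/4}^\infty s^{-5/4}\,ds=\frac14+\frac{\sqrt2}8<\frac12$, contrary to Lemma 4(i). Note that $\rho\le\delta$.

Let $\eta\in(0,1/8]$ be chosen below, and put $\ell=\ln(4/\eta)$. Let $\sigma$ be the largest power of two not exceeding $s/\sqrt{32\ell}$, and let $\xi\sim N_\sigma$. For every $u$ we have $|F(u+\xi)-F(u)|\le|\xi\cdot g|+|\xi\cdot v|$. The Gaussian tail bound gives
$$\Pr\big[|F(u+\xi)-F(u)|\ge s/2\big]\le4e^{-s^2/(32\sigma^2)}\le\eta.\tag{4}$$
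Since $\sigma\ge s/\sqrt{128\ell}$ and $s\ge1/4$, we have $\omega(\sigma)\ge cs^{3/2}\ell^{-5/4}$. So by Lemma 5,
$$\Delta_\sigma\ge\rho/12\quad\Longrightarrow\quad\Psi(\mu')-\Psi(\mu)\ge c\,\delta s^{1/4}\ell^{-5/4}.\tag{5}$$

*Case 1: $\delta\ge L^{-3/4}/16$ or $s\ge L^{1/4}$.* Take $\eta=\rho/8$ and $A=\{F>s/2\}$. The measure $\mu'$ is supported on $\{F\le0\}$, so (4) gives $Q(A)\le\rho/8$. It also gives $P(A)\ge7\rho/8$. By (3), $\Delta_\sigma\ge\rho/12$.

Here $\ell\le\ln(2^{14}Ls^{5/4})=O(\ln L\cdot\ln(8s))$. By (5), the increase is at least $c\,\delta s^{1/8}(\ln L)^{-5/4}$. Either hypothesis of this case implies $\delta s^{1/8}\ge cL^{-31/32}$, so the increase is at least $c/L$.

*Case 2: $\delta<L^{-3/4}/16$ and $s<L^{1/4}$.* Take $\eta=\rho/(800\delta)$, so that $\ell=O(\ln(8s))$. Let $t>\sqrt L$ be as in Lemma 4(ii). Since $\sigma^2\le\sqrt L/32$,
$$\zeta:=\Pr\big[|\xi\cdot v|\ge t/5\big]\le2e^{-\sqrt L/2}\le\rho/20.$$
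The last inequality uses $\rho\ge L^{-21/16}/512$ and $L\ge2500$. Define
$$A=\{u:F(u)>s/2,\ u\cdot v\ge4t/5\},\qquad E=\{u:u\cdot v\ge2t/5\},\qquad\beta=\mu'(u\cdot v\ge3t/5).$$
By (4), the definition of $\zeta$, and Lemma 4(ii),
$$P(A)\ge(1-\eta-\zeta)\rho\ge\rho/2,\qquad Q(A)\le\eta\beta+\zeta,$$
$$P(E)\le10\delta+\zeta\le11\delta,\qquad Q(E)\ge(1-\zeta)\beta\ge\beta/2.$$
Applying (3) to $E$ gives $\beta\le44\delta+4\Delta_\sigma$. Applying it to $A$ then gives
$$\rho/2\le88\eta\delta+2\zeta+(2+8\eta)\Delta_\sigma\le0.21\rho+3\Delta_\sigma.$$
Thus $\Delta_\sigma\ge\rho/12$. By (5), the increase is at least $c\,\delta s^{1/4}(\ln(8s))^{-5/4}\ge c\delta\ge c/L$. ∎

**Theorem 2.** For every norm cost, every dimension and arbitrary tie-breaking, Algorithm 2 makes
$$O\big((R+\alpha)^2B^2(1+\alpha B)\big)=O\big(U^2(1+H)\big)$$
mistakes.

*Proof.* By (2) and Lemma 6, the number of mistakes is at most $3B^2L/c$. Undo the rescaling and use $L=O(1+H)$. ∎

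## 5 Lower Bounds

We construct $k$ families of targets, each hiding $\Omega(U^2)$ signs. Every mistake will use up a sign of at most one family. The other families explain the same report for free, if necessary by supposing that the agent moved a shorter distance.

Until Theorem 3, scale so that $R=1$, and assume $H\ge10^4$. Then $\alpha\le1$ and $B\ge10^4$.

Split the coordinates into three blocks.

- The first has $\lceil B^2\rceil$ coordinates. Let $e$ be the unit vector that is constant and positive on this block and zero elsewhere.
- The second has $k$ coordinates. Its span $X$ will contain vectors $f_1,\dots,f_k$ of length at most $B/4$.
- The third has $n=\lfloor(B/96)^2\rfloor$ coordinates, with unit vectors $b_1,\dots,b_n$.

Define
$$W_l=\Big\{\tfrac B2e+f_l+\sum_jq_jb_j:\ |q_j|\le24\Big\},\qquad C=\operatorname{conv}\bigcup_{l=1}^kW_l.$$
Each $u\in C$ has $|u-\frac B2e|\le B/\sqrt8<0.36B$, and $|u|<0.62B$.

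Call an agent $(z,y)$ *settled* if $|z|\le1$ and $y\,u\cdot z\ge1$ for all $u\in C$. For a posted halfspace write $t=\tau-h(w)$, so that an agent is accepted exactly when $w\cdot z\ge t$.

**Lemma 7.** If a halfspace is correct on all settled agents, then after positive rescaling it satisfies $w\cdot e=B/2$, $|t|\le1$ and $\operatorname{dist}(w,C)\le4$.

*Proof.* The points $\pm(2/B)e$ are settled with labels $\pm1$. So $w\cdot e>0$, and rescaling to $w\cdot e=B/2$ gives $-1<t\le1$.

Let $a\perp e$ with $|a|=1/2$, and put $m=\max_{u\in C}u\cdot a$. Since $|m|\le0.18B$, the point $a-(2/B)(m+1)e$ has length at most $1$. It is settled with label $-1$, so $w\cdot a-m<1+t\le2$. If $w\notin C$, take $a$ in the direction from the nearest point of $C$ to $w$. This direction is orthogonal to $e$, and $w\cdot a-m=\operatorname{dist}(w,C)/2$. ∎

**Lemma 8.** Suppose that for each $w$ with $\operatorname{dist}(w,C)\le4$, we have $h(w)>0$ and all moving agents use the same maximizer $v$. Suppose also that for each such $w$ there are an index $i$ and a vector $r\in X$ with $|r|\le1/8$ such that
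$$(f_i-w)\cdot r\le1,\qquad(f_l-w)\cdot r-\tfrac12(u\cdot v)_-\le-5\quad\text{for all }l\ne i,\ u\in W_l.\tag{6}$$
Then every deterministic learner that posts halfspaces can be forced to make $kn$ mistakes.

*Proof.* We first generate $kn$ rounds of reports and labels, each of them a mistake. We then find a target and true features that produce them.

If the posted halfspace errs on a settled agent, present that agent. Otherwise normalize as in Lemma 7, take $v,i,r$ from the hypothesis, and *charge* the round to $i$. If this is the $m$-th round charged to $i$, let $j=\min(m,n)$. Choose $\sigma\in\{\pm1\}$ with $\sigma w\cdot b_j\ge0$, and put
$$a=\sigma b_j/8+r,\qquad z^\circ=a+\tfrac2B(t-w\cdot a)e.$$
Then $w\cdot z^\circ=t$. Since $|a|\le1/4$ and $|w\cdot a|\le0.09B+1$, we have $|z^\circ|\le1/2$. Both $z^\circ$ and $z^\circ+v/2$ therefore lie in the unit ball. By Observation 1, agents at either point report $z^\circ+v$ and are accepted. Give the learner this report with label $-1$.

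For $u\in W_l$ with third block $q$,
$$u\cdot z^\circ=t+(u-w)\cdot a\le1+\sigma q_j/8+(f_l-w)\cdot r.\tag{7}$$

After $kn$ rounds, some index $l$ has been charged at most $n$ times. Its rounds used distinct values of $j$. Set $q_j=-24\sigma$ for each of these rounds, set the other entries of $q$ to zero, and let $w^*\in W_l$ be the resulting vector.

In a round charged to $l$, (6) and (7) give $w^*\cdot z^\circ\le1-3+1=-1$. In any other charged round they give
$$\min\{w^*\cdot z^\circ,\ w^*\cdot(z^\circ+v/2)\}\le4-5=-1.$$
So every charged round has valid true features. Settled agents are valid for every target in $C$. Since the learner is deterministic, this sequence of agents reproduces all $kn$ mistakes. ∎

### 5.1 $\ell_1$ Costs

**Lemma 9.** Let the cost be $\|x-z\|_1/\alpha$, and let agents move along the lowest-numbered best coordinate. The hypothesis of Lemma 8 can be met with $k=\lfloor H/400\rfloor$.

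*Proof.* Let $e_1,\dots,e_k$ be the coordinate vectors of $X$, and set
$$f_l=\frac B8e_l-\frac{10}\alpha\sum_{j\ne l}e_j.$$
Then $|f_l|^2\le B^2/64+B^2/(4H)\le B^2/16$.

Every $u\in C$ has a coordinate in $X$ of value at least $B/(8k)-10/\alpha\ge40/\alpha$. All its coordinates in $X$ are at least $-10/\alpha$, and its other coordinates have absolute value at most $24$. For $w$ within distance $4$ of $C$, these three bounds become $36/\alpha$, $-14/\alpha$ and $28\le28/\alpha$.

So every coordinate of $w$ of largest absolute value is positive and lies in $X$. Hence $h(w)>0$ and $v=\alpha e_i$ for some $i$. For $l\ne i$ and $u\in W_l$ we have $u\cdot v=-10$. Thus (6) holds with $r=0$. ∎

### 5.2 Weighted $\ell_2$ Costs

Write $a_X$ and $a_\perp$ for the components of a vector $a$ in $X$ and $X^\perp$.

**Lemma 10.** Let a move $a$ cost $\alpha^{-1}\sqrt{|a_X|^2+B^2|a_\perp|^2}$. The hypothesis of Lemma 8 can be met with $k=\lfloor\log_{400}(H/8)\rfloor$.

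*Proof.* Consider the $k\times k$ matrix with unit diagonal and off-diagonal entries $-4^{-|l-j|}$. The absolute off-diagonal row sums are at most $2/3$, so all eigenvalues are at least $1/3$. It is therefore the Gram matrix of a basis $\nu_1,\dots,\nu_k$ of $X$ consisting of unit vectors. Put
$$A_l=2\cdot4^k\cdot100^l/\alpha,\qquad f_l=A_l\nu_l.$$
Then $200\le A_l\le B/4$.

Let $\operatorname{dist}(w,C)\le4$ and $p=w_X$. Then $w\neq0$, so $h(w)>0$. There are convex weights $\lambda_j$ with $|p-\sum_j\lambda_jf_j|\le4$. Define
$$T_l=\sum_{j>l}\lambda_jA_j4^{-(j-l)}.$$
Let $i$ be the least index with $T_i\le2A_i$. It exists because $T_k=0$.

*Indices $l\ge i$.* Since $T_i\ge25A_i\sum_{j>i}\lambda_j$, we have $\sum_{j>i}\lambda_j\le2/25$. Define $r\in X$ by $f_j\cdot r=-6$ for $j>i$ and $f_j\cdot r=0$ for $j\le i$. The eigenvalue bound gives $|r|^2\le3\sum_j(6/A_j)^2\le1/100$. Hence
$$-w\cdot r\le6\cdot\tfrac2{25}+4|r|\le1.$$
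So $(f_l-w)\cdot r$ is at most $1$ for $l\le i$ and at most $-5$ for $l>i$. This proves (6) for $l\ge i$.

*Indices $l<i$.* It remains to show $u\cdot v\le-12$ for $u\in W_l$. Here $T_l>2A_l\ge400$, so
$$\nu_l\cdot p\le A_l-T_l+4\le-T_l/4,\qquad|p|\le A_l+4^kT_l+4\le2\cdot4^kT_l.$$
It follows that $|p|\ge1$ and $f_l\cdot p/|p|\le-A_l4^{-k}/8\le-25/\alpha$. The unique manipulation direction is
$$v=\alpha\,\frac{p+w_\perp/B^2}{\sqrt{|p|^2+|w_\perp|^2/B^2}}.$$
Since $|u|,|w|\le B$, the denominator lies between $1$ and $\sqrt2|p|$, and $u\cdot w_\perp/B^2\le1$. Therefore $u\cdot v\le-25/\sqrt2+1\le-12$. ∎

**Theorem 3.** There is an absolute constant $c>0$ with the following property. For all $R,B,\alpha$ with $RB\ge1$ and $0<\alpha\le R$, in some dimension $d=O(U^2)$, every deterministic learner that posts halfspaces can be forced to make at least

- (a) $cU^2(1+H)$ mistakes under the cost $\|x-z\|_1/\alpha$, with agents using the lowest-numbered best coordinate;
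- (b) $cU^2\log(2+H)$ mistakes under a weighted $\ell_2$ cost of radius $\alpha$ with at most two distinct weights.

The learner may know $R$, $B$, the cost and the tie-breaking rule.

*Proof.* For $H\ge10^4$, combine Lemma 8 with Lemma 9 or Lemma 10. For $H<10^4$, the classical argument suffices under any cost. Present $R$ times each of $\lfloor U^2\rfloor$ coordinate vectors, with label $y_j$ opposite to the decision the agent would receive. The target with coordinates $y_j/R$ has length at most $B$ and is consistent with all these labels. ∎

## 6 Unknown Costs

Suppose the affordable set is $\lambda K$, where $K$ is known and $\lambda\in[0,1]$ is not. The quantities $\alpha$, $h$ and $H$ still refer to $K$. The unknown $\ell_2$ model of [1] is the case where $K$ is the Euclidean ball of radius $R$.

**Overview of Algorithm 3.** Overestimating $\lambda$ does no harm to the surrogate of a negative agent. A rejected positive agent either supplies a usable update or proves that the estimate is too large. So the estimate can be lowered without restarting the learner.

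> **Algorithm 3: Reduction for an unknown cost scale**
>
> Set $\lambda'=1$, and start an inner algorithm for $K$ with norm bound $2B$. When its pair is $(w,v)$, post $\{x:w\cdot x\ge\lambda'h(w)\}$. On a mistake:
> 1. If $y=-1$, pass it $g=\lambda'v-x$.
> 2. If $y=+1$ and $w\cdot x\le|w|/(2B)$, pass it $g=x-(w\cdot x)_+\,w/|w|^2$.
> 3. Otherwise, decrease $\lambda'$ by $1/(2H)$.

Step 2 is well defined because $w=0$ accepts everyone.

**Lemma 11.** The inequality $\lambda'\ge\lambda$ always holds. Each vector passed to the inner algorithm satisfies (1) for the target $2w^*$.

*Proof.* Assume $\lambda'\ge\lambda$ before the round. In step 1, $x=z+\beta v$ with $0\le\beta\le\lambda$. So $g=(\lambda'-\beta)v-z$ with $\lambda'-\beta\in[0,1]$, and the proof of Lemma 1 applies to $2w^*$.

In steps 2 and 3 the agent was rejected, so $x=z$ and $w\cdot x<(\lambda'-\lambda)h(w)$. In step 2 we have $|g|\le R$, $w\cdot g\le0$ and $w^*\cdot g\ge1/2$, as required. In step 3,
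$$\frac{|w|}{2B}<(\lambda'-\lambda)h(w)\le(\lambda'-\lambda)\alpha|w|.$$
So $\lambda'-\lambda>1/(2H)$ before the decrease. ∎

**Theorem 4.** With an unknown cost scale, Algorithm 3 makes $O(U^2(1+H))$ mistakes for every norm, $O(U^2\log(2+H))$ for every strictly convex cost, and at most $16U^2+2U$ for $\ell_2$ costs.

*Proof.* By Lemma 11, step 3 occurs at most $2H$ times. Every other mistake is a valid update of the inner algorithm. Take that algorithm to be Algorithm 2, Algorithm 1, or the $\ell_2$ update of Section 2.2, respectively. The last makes at most $D^2(2B)^2\le16U^2$ updates. ∎

**Unknown margin.** The doubling argument of [1] applies to all our algorithms. Try $B=2^j/R$ for $j=0,1,\dots$, and restart whenever the mistake bound for the current $B$ is exceeded or the algorithm cannot continue. No restart occurs once $B\ge|w^*|$. The bounds grow geometrically, so they hold with $B=|w^*|$ up to a constant factor.

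## 7 Target Classifier with a Bias Term

Appending a constant feature breaks the $\ell_2$ analysis of [1], because agents cannot move in the new coordinate. Our theorems allow such coordinates, so the classical reduction works.

**Corollary 1.** Suppose only that $y(w^*\cdot z+b)\ge1$ for all agents, for some $b\in\mathbb R$ and $|w^*|\le B$. Up to absolute constants, the bounds of Theorems 1 and 2 and the first two bounds of Theorem 4 still hold.

*Proof.* If both labels occur, then $|b|\le RB$. If only one occurs, use $w^*=0$ and $b=\pm1$, which satisfies the same inequality. Replace $z$ by $(z,R)$, $K$ by $K\times\{0\}$, and the target by $(w^*,b/R)$. This multiplies $R$ and $B$ by at most $\sqrt2$, and it preserves $\alpha$ and strict convexity. A halfspace in the larger space restricts to one in the original space, with the same agent responses. ∎

## 8 Conclusions and Open Problems

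For deterministic learners that post halfspaces, the geometry of a known cost determines how much manipulation hurts. The classical $U^2$ bound grows by a constant factor for $\ell_2$ [1], by $\Theta(\log(2+H))$ for the hardest strictly convex norms, and by $\Theta(1+H)$ for the hardest norms, which include $\ell_1$.

Three questions remain. First, Algorithm 2 optimizes over measures on a nonconvex set, and we do not know whether its bound can be achieved in polynomial time, even for $\ell_1$. Second, our lower bounds use dimension $\Theta(U^2)$, and the optimal bounds in smaller dimension are not determined here. Third, Lemma 7 relies on the posted classifier being a halfspace. We do not know whether nonlinear acceptance regions let a deterministic learner avoid the cubic bound for $\ell_1$.
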